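\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\title{A universal bound on the useful depth of noisy measurement circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entangling gates applied before readout can reduce the number of copies needed to learn a quantum state, but every layer adds noise. For random brickwork circuits and the standard shadow estimator, Rozon, Bao and Agarwal found that the best depth stays below a size-independent value $t_{\max}$, and they suggested that such a bound holds generally. We prove it for arbitrary local circuits on lattices of any dimension, under strictly contracting unital single-site noise of any rate $\gamma>0$. We show that i) the outcome of any circuit deeper than $O(\gamma^{-1}\ln\gamma^{-1})$ can be sampled exactly, from one copy of any input, by stopping the same circuit early, so that this depth suffices for every learning task; ii) this scaling is tight; iii) beyond the same depth, any locally scrambled ensemble is at best as good as local twirling, for every state and every estimator, including estimators of R\'enyi entropies; and iv) local twirling exactly simulates all one-dimensional circuits from depth $e^{\Theta(1/\gamma)}$ onward, while in higher dimensions no such depth exists at weak noise.
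\end{abstract}
\maketitle

\paragraph{\textbf{Introduction.}}
Classical shadows predict many properties of an unknown state from measurements in random bases~\cite{HKP}. The simplest version, local twirling, rotates each qudit independently. A few layers of entangling gates before readout can lower the sample complexity by a factor exponential in the size of the observable~\cite{Akhtar,Bertoni}. Without noise, the best depth grows without bound as the observable becomes larger~\cite{ILRK}.

Rozon, Bao and Agarwal~\cite{RBA} observed that noise stops this growth. From matrix product state simulations and a mean-field analysis of random brickwork circuits, they obtained a bound $t_{\max}$ on the optimal depth that depends on the noise but not on the observable. They proposed that such a bound exists in other architectures too, whatever property is being estimated, and asked what better post-processing could change. Later work has treated brickwork ensembles~\cite{Hu,Farias,KPC} and particular tasks, such as Pauli estimation and purity testing~\cite{CGK}.

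Known limits on noisy circuits do not settle the question. On $n$ qudits, the output is close to maximally mixed after depth $O(\gamma^{-1}\ln n)$~\cite{ABIN}. On a lattice, local regions mix at constant depth~\cite{NRG}, and the output for a known product input can then be sampled classically~\cite{NRYZG}. In a learning problem, however, the input is unknown and arbitrarily entangled. The signal is also often exponentially small for every protocol, so a small additive error can be larger than the signal itself. Indeed, we will exhibit two-dimensional noisy circuits of arbitrarily large depth that beat local twirling by an exponential factor.

In this letter we prove that $t_{\max}$ exists and find its scaling. We compare measurements directly, and show that a deep noisy circuit is exactly a classical post-processing of a shallow one with the same noise. The bound therefore holds for all gates, states, tasks and estimators at once. The results are stated below and proved in the Appendix.

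\paragraph{\textbf{Noisy circuits and simulation.}}
Qudits of dimension $q$ occupy a finite box in $\mathbb{Z}^D$. Write $\tau$ for the normalized trace and $\|O\|_2^2=\tau(O^\dagger O)$. A circuit of depth $t$ is a channel
\begin{equation}
\cN_t=\cE_t\,\cU_t\cdots\cE_1\,\cU_1\,\cE_0 .
\end{equation}
Each gate layer $\cU_u$ consists of arbitrary unitaries, or more generally unital channels, on disjoint single sites and nearest-neighbor pairs. Each noise layer $\cE_u$ applies to every site a channel $\varepsilon$ with
\begin{equation}\label{eq:noise}
\varepsilon(I)=I,\qquad \|\varepsilon(B)\|_2\le e^{-\gamma}\|B\|_2\ \text{ if }\Tr B=0 .
\end{equation}
This channel may vary with site and time. Depolarizing noise with the damping parameter $f$ of Ref.~\cite{RBA} has $f=e^{-\gamma}$. We take $\gamma\le1/e$, since stronger noise also obeys Eq.~\eqref{eq:noise} with $\gamma=1/e$, and we set
\begin{equation}
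L=\ln(1/\gamma)\ge1 .
\end{equation}
The letters $C$ and $c$ denote large and small positive constants that depend only on $q$ and $D$.

Readout means measuring single qudits in chosen bases. In \emph{local twirling} the bases are independent and Haar random. Any 3-design serves equally well, for example random Pauli bases for qubits. As in Ref.~\cite{RBA}, readout adds no noise of its own.

One measurement \emph{simulates} another if a state-independent classical post-processing of its record reproduces the other's outcome distribution exactly, for every input. The first can then replace the second, shot by shot, in any procedure. This includes procedures that adapt between shots or use knowledge of the noise. Joint measurements of several copies are also covered, since the copies can be placed on one lattice.

We define $t_{\max}$ as the least time with the following property: every circuit followed by readout, whatever its depth and size, is simulated by a randomly chosen noisy circuit in which every qudit is read out by that time.

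\paragraph{\textbf{Bound $t_{\max}$ for arbitrary circuits.}}
A \emph{cut of depth $T$} of a circuit is specified by disjoint regions of the lattice, each with a stopping time $s\le T$. In each region, one runs those gates of the first $s$ layers that lie inside it, with their noise, and then performs local twirling. All other qudits are ignored.

\begin{theorem}\label{thm:cut}
Let $T=\lceil CL/\gamma\rceil$. Every circuit of depth $t\ge3T$, followed by any measurement, is simulated by a random cut of depth $T$ of the same circuit.

For depolarizing noise and $T'=\lceil CL^{D+1}/\gamma\rceil$, every circuit of depth $t\ge3T'$, followed by any measurement, is simulated by a randomly chosen noisy circuit of depth $T'$ in which all qudits are read out together at the end.
\end{theorem}

The second statement shows that the bound does not rely on the ability to read qudits out at different times.

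The main idea is to follow an observable backward through the circuit and read out part of it at each step. Suppose its norm has fallen to $e^{-a}$. Local twirling measures operators of weight $w$ at a cost $e^{O(w)}$, so the part with weight below $ca$ can be read out at once with a bounded statistic. The rest has weight above $ca$, and the next noise layer therefore multiplies $a$ by $1+c\gamma$. Hence the unread part decays doubly exponentially. On $N$ qudits, nothing is left after $O(\gamma^{-1}\ln N)$ layers. Light cones let us replace $N$ by a power of $T$, which gives $T\sim\gamma^{-1}\ln T$.

To apply this on a large lattice, we expand the circuit in clusters of light-cone-sized blocks, following Refs.~\cite{NRG,NRYZG}. Shearer's measure~\cite{Shearer,SS} then turns this signed expansion into an exact probabilistic mixture. A conversion of this kind was achieved for thermal states, by another method, in Ref.~\cite{BLMT}.

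\paragraph{\textbf{Tightness of the bound.}}
The mean-field optimum for random brickwork circuits grows only as $\ln(1/\gamma)$~\cite{RBA}. Designed circuits can profit from far more depth.

\begin{theorem}\label{thm:lower}
Consider depolarizing noise with $\gamma$ sufficiently small, and let $t_1=\lfloor cL/\gamma\rfloor$. For every $k$ there is a state testing problem that a circuit of depth at most $2t_1$ solves with $O(1.05^k)$ copies. Circuits that read out every qudit by time $t_1$ need $\Omega(3^k)$ copies, even if they are chosen adaptively between shots.
\end{theorem}

The problem calls for Bell measurements, whose advantage in shadow estimation is known~\cite{Ippoliti}, on distant encoded qubits. The circuit brings them together while correcting errors with ancillas cooled from a reservoir, as in Refs.~\cite{ABIN,SV}. Theorems~\ref{thm:cut} and~\ref{thm:lower} give, for weak depolarizing noise in every dimension,
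\begin{equation}
t_{\max}=\Theta\!\left(\frac1\gamma\ln\frac1\gamma\right).
\end{equation}

\paragraph{\textbf{Reduction to local twirling.}}
Call a circuit \emph{locally scrambled} if it is preceded by $V=\bigotimes_xV_x$, where the $V_x$ are drawn afresh at each shot from a unitary 2-design, independently of each other and of the circuit. The brickwork ensembles of Refs.~\cite{ILRK,RBA} are examples. For such circuits, the comparison can be made with depth zero.

\begin{theorem}\label{thm:var}
Let $T$ be as in Theorem~\ref{thm:cut}. Measure each of $K$ copies of $\rho$ with a locally scrambled circuit of depth at least $3T$, possibly chosen from earlier records. For every real estimator $G$ with finite second moments, there is an estimator $\widetilde G$ on $K$ locally twirled copies such that
\begin{equation}
\E_\rho\widetilde G=\E_\rho G,\qquad \operatorname{Var}_\rho\widetilde G\le\operatorname{Var}_\rho G
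\end{equation}
for all $\rho$ simultaneously. For qubits with sufficiently weak depolarizing noise, this conclusion fails for some circuits of depth $\lfloor L/(10\gamma)\rfloor$.
\end{theorem}

Here $G$ may be biased, nonlinear, and built with full knowledge of the noise. Whatever function of $\rho$ it estimates, $\widetilde G$ has no larger mean squared error. In particular, under the noise of Eq.~\eqref{eq:noise}, the ensembles of Ref.~\cite{RBA} have an optimal depth below $3T$ for all observables and all R\'enyi entropies, with optimal post-processing. The proof compares variances at the operator level so that the comparison survives tensor products, a device that Zhu and Wang used for channel capacities~\cite{ZW}.

\paragraph{\textbf{Circuits without a scrambling layer.}}
Without the layer $V$, whether a deep circuit can beat local twirling depends on the dimension.

\begin{theorem}\label{thm:dim}
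For $D=1$, every circuit of depth at least $e^{C/\gamma}$, followed by any measurement, is simulated by local twirling. For sufficiently weak depolarizing noise, this fails at depth $\lfloor e^{c/\gamma}\rfloor$ when $D=1$, and at arbitrarily large depths when $D\ge2$.
\end{theorem}

The reason is geometric. Collecting the parity of $k$ qudits onto one site exposes it to noise at about $k\ln k$ spacetime points on a line, but at only $O(k)$ points in higher dimensions. Local twirling costs $(q+1)^k$ copies in both cases. At weak noise, the damping exceeds this cost only on a line, and only when $\gamma\ln k\gtrsim1$.

\paragraph{\textbf{Summary and Discussion.}}
Under noise of the form~\eqref{eq:noise}, no learning task on a lattice benefits from more than $O(\gamma^{-1}\ln\gamma^{-1})$ layers, and some tasks need that many. Locally scrambled circuits beyond this depth are no better than using no entangling gates at all.

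Our constants are large, so for a given ensemble, calculations like those of Ref.~\cite{RBA} remain the way to locate the optimum. The results concern copies, and we make no claim about the classical cost of the simulation. For simultaneous readout, the upper and lower bounds differ by a factor $L^D$. The circuits being simulated contain no intermediate measurements or resets, and the noise is unital. We expect some such restriction to be necessary, because nonunital noise can be used to refresh ancillas indefinitely~\cite{BGH}. Whether the useful depth stays bounded with all-to-all connectivity remains open.

\onecolumngrid
\appendix

\section{Operator weights and snapshots}

Fix a basis of Hermitian single-site operators that contains $I$ and is orthonormal with respect to $\tau$. Tensor products of basis elements are called \emph{strings}. The support of a string is the set of sites where it is not $I$, and its weight is the size of that set. We write $O_S$ for the part of $O$ spanned by strings with support $S$. An operator has weight at least, or at most, $w$ if all its strings do.

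A unital channel $\Phi$ and its adjoint $\Phi^*$ are contractions in $\|\cdot\|_2$ and in the operator norm $\|\cdot\|_\infty$. By Eq.~\eqref{eq:noise}, a noise layer and its adjoint preserve the span of the strings with support $S$, and have norm at most $e^{-\gamma|S|}$ on it. By unitality, a gate layer and its adjoint spread supports by at most one lattice step.

\begin{lemma}\label{lem:weight}
Tile the lattice by cubes of side $\ell$. Suppose every string of $O$ is nontrivial in each of $k$ marked cubes. If $\Phi$ consists of noise layers and at most $\ell$ gate layers, then $\Phi(O)$ has weight at least $k/3^D$.
\end{lemma}
\begin{proof}
Enlarge a marked cube by adding all cubes that touch it. If a string $P$ is trivial on the enlarged cube, then $\Phi^*(P)$ is trivial on the marked cube, and hence orthogonal to $O$. So every string of $\Phi(O)$ meets every enlarged cube. At least $k/3^D$ marked cubes have the same coordinates modulo 3, and their enlargements are disjoint.
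\end{proof}

A statistic $g$ of a measurement has \emph{mean operator} $A$ if $\E_\rho g=\Tr(\rho A)$ for all $\rho$. Local twirling of $N$ qudits is the measurement $q^N\psi\,d\psi$, where $\psi=\bigotimes_x\psi_x$ is a product of rank-one projectors and $d\psi$ is the product Haar (or 3-design) measure. Define
\begin{equation}
\cR(g)=\int g(\psi)\,q^N\psi\,d\psi,\qquad
\widehat O(\psi)=\Tr\Big[O\bigotimes_x\big((q+1)\psi_x-I\big)\Big].
\end{equation}
Thus $\cR(g)$ is the mean operator of $g$, and $\widehat O$ is the usual shadow estimator, which satisfies $\cR(\widehat O)=O$. The map $\cR$ is positive and unital, and $\tau(\cR(g))=\int g\,d\psi$. Hence $\|\cR(g)\|_\infty\le\sup|g|$, and Kadison's inequality gives $\|\cR(g)\|_2\le\|g\|_{L^2}$.

Put $b=\ln[4q^2(q+1)]>3$. The second bound below is a Bonami-type inequality, proved in the standard way~\cite{MOO}.

\begin{lemma}\label{lem:snap}
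Every Hermitian $O$ satisfies $\sup|\widehat O|\le e^{bN}\|O\|_2$. If $O$ has weight at most $w$, then also $\|\widehat O\|_{L^4}^2\le e^{bw}\|O\|_2^2$.
\end{lemma}
\begin{proof}
The first bound follows from $\|O\|_\infty\le q^{N/2}\|O\|_2$ and $\Tr|(q+1)\psi_x-I|=2q-1$.

For the second, let $B$ be traceless and Hermitian on one site. Then $\widehat B$ has mean zero and variance $\sigma^2=(q+1)\|B\|_2^2$, and
\begin{equation}\label{eq:sup}
|\widehat B|\le(q+1)\sqrt{q-1}\,\|B\|_2\le q\sigma .
\end{equation}
For real $\alpha$, it follows that
\begin{equation}
\int\Big(\alpha+\frac{\widehat B}{2q}\Big)^4d\psi\le\alpha^4+\tfrac38\alpha^2\sigma^2+\tfrac18|\alpha|\sigma^3+\tfrac1{64}\sigma^4\le(\alpha^2+\sigma^2)^2 .
\end{equation}
So the map $\alpha I+B\mapsto\alpha+e^{-b/2}\widehat B$ is a contraction from $\|\cdot\|_2$ to $L^4$. By Minkowski's inequality, so is its $N$-fold tensor power. Apply that power to $\sum_Se^{b|S|/2}O_S$, whose norm is at most $e^{bw/2}\|O\|_2$.
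\end{proof}

\section{Stopping an observable early}

The following lemma is the main step. It uses no geometry, and it remains valid when $\cE_0$ is the identity.

\begin{lemma}\label{lem:stop}
Let $m,v\ge1$. Consider a circuit on $N\le mv$ qudits with depth $T\ge8b\gamma^{-1}\ln v$. For every Hermitian $O$ there are real functions $g_0,\dots,g_T$ such that
\begin{equation}\label{eq:stop}
\cN_T^*(O)=\sum_{s=0}^T\cN_s^*\big(\cR(g_s)\big),\qquad \sup|g_s|\le e^{4bLm}\|O\|_2 .
\end{equation}
In particular, $\|\cN_T^*(O)\|_\infty\le(T+1)e^{4bLm}\|O\|_2$.
\end{lemma}
\begin{proof}
Set $a_T=4bLm$ and $a_{s-1}=(1+\gamma/4b)\,a_s$. Rescale $O_T=O$ so that $\|O_T\|_2=e^{-a_T}$. We construct Hermitian operators $O_s$ with $\|O_s\|_2\le e^{-a_s}$, and functions with $|g_s|\le1$.

Given $O_s$ with $s\ge1$, write $a=a_s$. Split $O_s=O^{\le}+O^{>}$ into the parts of weight at most $a/2b$ and greater than $a/2b$. Let $h$ be the shadow estimator of $O^{\le}$. Let $g_s$ equal $h$ where $|h|\le1$, and zero elsewhere. Since $|h-g_s|\le h^2$, Lemma~\ref{lem:snap} gives
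\begin{equation}
\|\cR(h-g_s)\|_2\le\|h\|_{L^4}^2\le e^{a/2}e^{-2a}=e^{-3a/2}.
\end{equation}
Define $O_{s-1}=\cU_s^*\cE_s^*\big(\cR(h-g_s)+O^{>}\big)$. Then
\begin{equation}\label{eq:tele}
\cN_s^*(O_s)=\cN_s^*\big(\cR(g_s)\big)+\cN_{s-1}^*(O_{s-1}).
\end{equation}

Put $x=\gamma a/4b$. The noise layer contracts $O^{>}$ by $e^{-2x}$, so
\begin{equation}
\|O_{s-1}\|_2\le e^{-a}\big(e^{-a/2}+e^{-2x}\big).
\end{equation}
Because $a\ge4bL$, we have $x\ge\gamma=e^{-L}\ge e^{-a/4}$. Also $2x\le a/4$. Therefore $e^{-a/2}\le xe^{-2x}\le e^{-x}-e^{-2x}$, which gives $\|O_{s-1}\|_2\le e^{-a-x}=e^{-a_{s-1}}$, as required.

At the last step, $a_0\ge a_Te^{\gamma T/8b}\ge bN$. Lemma~\ref{lem:snap} then shows that $g_0=\widehat O_0$ is bounded by 1. Summing Eq.~\eqref{eq:tele} and undoing the rescaling completes the proof.
\end{proof}

\section{Decomposition of a deep circuit}\label{app:dec}

This section proves the first part of Theorem~\ref{thm:cut}, in a form that is used again later. Let $T\ge C_0L/\gamma$ be an integer, and put
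\begin{equation}
v=(6T)^D,\qquad \kappa=\frac{\gamma T}{8\cdot3^D},\qquad \Delta=5^D,\qquad \theta=\frac1{12\Delta^3}.
\end{equation}
Since $\ln T=L+\ln(\gamma T)$, a large enough $C_0(q,D)$ ensures that all such $T$ satisfy
\begin{equation}\label{eq:cond}
\gamma T\ge8b\ln v,\qquad (T+1)e^{4bL}\le e^{\kappa},\qquad 2e\,3^Dq^2v\le e^{\gamma T/2},\qquad 2e^{-2\kappa}\le\theta .
\end{equation}
It suffices to treat $\cN_{3T}$, because later layers can be absorbed into the final measurement. Write $\cN_{3T}=\Psi\,\Phi\,\cN_T$, where $\Phi$ consists of layers $T+1,\dots,2T$ and $\Psi$ of layers $2T+1,\dots,3T$. Expanding in strings at time $T$ gives, on $n$ qudits,
\begin{equation}
\cN_{3T}(\rho)=q^{-n}\Tr_1[J(\rho\otimes I)],\qquad J=\sum_P\cN_T^*(P)\otimes\Psi\Phi(P).
\end{equation}

\subsubsection*{Polymers}

Tile the lattice by \emph{blocks} of side $2T$, truncated at the boundary. Two blocks are linked if each of their block coordinates differs by at most 2. A \emph{polymer} $\Gamma$ is a nonempty set of blocks that is connected by links. Let $\Gamma^+$ be the region formed by $\Gamma$ and all blocks touching it. It has at most $|\Gamma|v$ sites. Two polymers are \emph{compatible} if no block of one equals, or is linked to, a block of the other. Their regions are then disjoint.

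Let $J_\Gamma$ be the part of $J$ that comes from strings $P$ meeting exactly the blocks of $\Gamma$. The forward and backward light cones of these strings stay within $\Gamma^+$. We may therefore compute $J_\Gamma$ with the circuit restricted to $\Gamma^+$, dropping the gates that cross its boundary. The blocks met by a general string split uniquely into compatible polymers, and the corresponding factors evolve independently. Hence
\begin{equation}\label{eq:gas}
J=\sum_{F}\prod_{\Gamma\in F}J_\Gamma ,
\end{equation}
where $F$ runs over all families of pairwise compatible polymers, including the empty family.

\subsubsection*{The size of one polymer}

Fix $\Gamma$ with $m$ blocks. Regard $\Phi$ as a map on the real span of the strings contributing to $J_\Gamma$, and let $\sigma_j$ be its nonzero singular values. Let $\Pi$ be the projector onto operators on $\Gamma^+$ of weight at least $m/3^D$. By Lemma~\ref{lem:weight}, we may insert $\Pi$ before each of the $T$ noise layers of $\Phi$. H\"older's inequality for Schatten norms then gives
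\begin{equation}
\sum_j\sigma_j\le\prod_{u=T+1}^{2T}\|\cE_u\Pi\|_{S_T}\le\sum_{w\ge m/3^D}\binom{mv}{w}q^{2w}e^{-\gamma Tw}\le\sum_{w\ge m/3^D}\Big(\frac{e^{-\gamma T/2}}2\Big)^w\le e^{-4\kappa m}.
\end{equation}
Here we used $\binom{mv}{w}\le(e3^Dv)^w$ and Eq.~\eqref{eq:cond}. The singular value decomposition yields
\begin{equation}
J_\Gamma=\sum_j\sigma_j\,\cN_T^*(X_j)\otimes\Psi(Y_j),
\end{equation}
where $X_j$ and $Y_j$ are Hermitian and traceless, $\|X_j\|_2=\|Y_j\|_2=1$, and $X_j$ is supported in $\Gamma$.

The adjoint of a gate or noise layer is a layer of the same kind. So $\Psi$, apart from its first gate layer, is the adjoint of a circuit of depth $T$ whose $\cE_0$ and $\cU_1$ are trivial. Lemma~\ref{lem:stop} and Eq.~\eqref{eq:cond} therefore give $\|\Psi(Y_j)\|_\infty\le e^{\kappa m}$.

Now consider a class of measurement protocols that is closed under random choice and under parallel execution on disjoint regions. Call an operator \emph{readable} if it is the mean operator of a $[-1,1]$-valued statistic of a protocol in the class, run inside $\Gamma^+$. Suppose that, for every polymer,
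\begin{equation}\label{eq:H}
e^{-\kappa m}\,\cN_T^*(X)\ \text{ is readable for all Hermitian $X$ supported in $\Gamma$ with }\|X\|_2=1 .
\end{equation}
Random cuts of depth $T$ have this property. Indeed, take the functions $g_s$ of Lemma~\ref{lem:stop}, stop at a uniformly random $s\in\{0,\dots,T\}$, and output $(T+1)e^{-\kappa m}g_s$.

Put $A_j=e^{-\kappa m}\cN_T^*(X_j)$ and $B_j=e^{-\kappa m}\Psi(Y_j)$. The coefficients of the terms $A_j\otimes B_j$ in $J_\Gamma$ are positive, and their sum is at most $e^{-2\kappa m}\le\theta^m/2$. After adding a zero term, we can therefore write
\begin{equation}\label{eq:one}
J_\Gamma=\theta^{|\Gamma|}\;\E\big[\tfrac12A_\Gamma\otimes B_\Gamma\big]
\end{equation}
for a random pair in which $A_\Gamma$ is readable, and $B_\Gamma$ is Hermitian and traceless with $\|B_\Gamma\|_\infty\le1$.

\subsubsection*{From a signed sum to a mixture}

The next lemma is an instance of Shearer's construction~\cite{Shearer,SS}.

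\begin{lemma}
There is a random compatible family $\omega$ such that $\Pr(\omega\supseteq F)=p_F:=\prod_{\Gamma\in F}\theta^{|\Gamma|}$ for every compatible family $F$.
\end{lemma}
\begin{proof}
Put $x_\Gamma=(3\theta)^{|\Gamma|}$. At most $\Delta^{2k}$ polymers of size $k$ contain a given block, as one sees by walking around a spanning tree. The sum of $x_{\Gamma'}$ over all $\Gamma'$ incompatible with $\Gamma$ is thus at most $\Delta|\Gamma|\sum_{k\ge1}(4\Delta)^{-k}\le|\Gamma|/2$. The product of $1-x_{\Gamma'}$ over those $\Gamma'$ is then at least $e^{-|\Gamma|}$.

For a set $\mathcal W$ of polymers, let $Z(\mathcal W)=\sum(-1)^{|F|}p_F$, summed over compatible $F\subseteq\mathcal W$. We claim that $Z(\mathcal W)\ge(1-x_\Gamma)Z(\mathcal W\setminus\{\Gamma\})>0$ for every $\Gamma\in\mathcal W$. Let $\mathcal W'$ consist of the members of $\mathcal W$ compatible with $\Gamma$. By induction on $|\mathcal W|$, we have $0<Z(\mathcal W')\le e^{|\Gamma|}Z(\mathcal W\setminus\{\Gamma\})$. The claim then follows from
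\begin{equation}
Z(\mathcal W)=Z(\mathcal W\setminus\{\Gamma\})-\theta^{|\Gamma|}Z(\mathcal W').
\end{equation}

Define $\Pr(\omega)=\sum_{F\supseteq\omega}(-1)^{|F\setminus\omega|}p_F$, summed over compatible $F$. This equals $p_\omega Z(\mathcal W_\omega)$, where $\mathcal W_\omega$ is the set of polymers compatible with all of $\omega$, so it is positive. M\"obius inversion gives the stated probabilities, and the case $F=\emptyset$ gives normalization.
\end{proof}

Draw $\omega$, and draw the pairs in Eq.~\eqref{eq:one} independently. Expanding the product below and comparing with Eq.~\eqref{eq:gas}, we find
\begin{equation}\label{eq:mix}
J=\E\prod_{\Gamma\in\omega}\big(I+\tfrac12A_\Gamma\otimes B_\Gamma\big)
=\E\prod_{\Gamma\in\omega}\ \sum_{z=\pm1}\frac{I+zA_\Gamma/2}{2}\otimes(I+zB_\Gamma).
\end{equation}
Thus $\cN_{3T}$ acts as follows. It makes random choices that do not depend on the input. In each selected region it performs the binary measurement $(I\pm A_\Gamma/2)/2$, with outcome $z_\Gamma$. It then prepares the state $q^{-n}\prod_\Gamma(I+z_\Gamma B_\Gamma)$.

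To obtain $z_\Gamma$, run the protocol that reads $A_\Gamma$ and draw a sign whose mean is half the statistic. The prepared state is known from the record, so the outcome of any later measurement can be sampled classically. Hence every class satisfying Eq.~\eqref{eq:H} simulates the circuit. Taking the class of random cuts proves the first part of Theorem~\ref{thm:cut}. \qed

\section{Simultaneous readout}\label{app:sync}

Let the noise be depolarizing, and write $T$ for $T'$. We verify Eq.~\eqref{eq:H} for randomly chosen circuits of depth exactly $T$, read out at the end.

We use the unitary orthonormal basis of Weyl strings, which are tensor products of the shift and clock operators $X^iZ^j$. Let $d$ be the least positive power of a Weyl string that is proportional to $I$. Then $d$ divides $q$, and all lower positive powers are traceless. Up to a phase, the spectrum therefore consists of the $d$th roots of unity with equal multiplicities. It follows that one gate can map any given two-site Weyl string to $I\otimes Z^{q/d}$, up to a phase. We call this a \emph{merge}. It never increases the weight.

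Let $k=\lceil64D\,3^D\ln v\rceil$. Divide $\Gamma^+$ into at most $M=m(3k)^D$ boxes of side at most $\lceil2T/k\rceil$. Merging along each axis in turn reduces a given Weyl string to at most one site per box, within $2DT/k$ layers.

Suppose $W$ is a Weyl string of weight at most $M+y$, with $y\ge0$. Run the original circuit until time $T-u$, and spend the remaining $u$ layers on these merges, idling if they finish. Measuring the resulting product operator gives a statistic of modulus one with mean operator $\eta_W\,\cN_{T-u}^*(W)$, where
\begin{equation}
\eta_W\ge\exp[-\gamma uM-h_1y],\qquad h_1=2D\gamma T/k .
\end{equation}
Put $h_0=\frac12\ln(eq^2v)$ and $h=h_0+h_1$. For $w\ge m$, the number of Weyl strings on $\Gamma^+$ of weight at most $w$ is at most $(q^2v)^w(1+1/v)^{mv}\le e^{2h_0w}$.

Now evolve $X$ backward from time $T$. At time $T-u$, remove the part of weight at most $M+y_u$, where $y_u=m(1+\gamma/h)^u$. The operator that reaches time $T-u$ has norm at most
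\begin{equation}
\exp\Big[-\gamma\sum_{i<u}(M+y_i)\Big]=\exp[-\gamma uM-h(y_u-m)].
\end{equation}
Write the part removed at that time as $\sum_Wo_WW$. The Cauchy--Schwarz inequality gives
\begin{equation}
\sum_W\frac{|o_W|}{\eta_W}\le\exp\big[h_0(M+y_u)+h_1y_u-h(y_u-m)\big]=e^{h_0M+hm}.
\end{equation}
If $\gamma T\ge2h\ln v$, then $y_T\ge mv$, and nothing remains after $u=T$.

Sample $(u,W)$ with probability proportional to $|o_W|/\eta_W$. Multiply the statistic by the phase of $o_W$ and by the total sum of the $|o_W|/\eta_W$, and take the real part. The result has mean operator $\cN_T^*(X)$ and is bounded by $(T+1)e^{h_0M+hm}$. So Eq.~\eqref{eq:H} holds provided
\begin{equation}
2h\ln v\le\gamma T,\qquad \ln(T+1)+h_0(3k)^D+h\le\kappa .
\end{equation}
Our choice of $k$ gives $h_1\le\kappa/(4\ln v)$. Both conditions therefore hold once $\gamma T$ exceeds a large constant times $(\ln v)^{D+1}$. This is the case for $T=\lceil CL^{D+1}/\gamma\rceil$, which completes the proof of Theorem~\ref{thm:cut}. \qed

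\section{Lower bound on $t_{\max}$}

We prove Theorem~\ref{thm:lower}. For every $q$ there is a code that encodes one qudit in five and corrects an arbitrary error on any one of them~\cite{Chau}. We use a two-dimensional subspace of it as a logical qubit.

A \emph{register} consists of $M$ qudits placed on alternate sites of a line. Five of them hold the code, and the others form a reservoir in the state $|0\rangle$. Place $2k$ registers along the line, with gaps of $2t_1$ sites, and group them into $k$ neighboring pairs. All other sites are maximally mixed. The problem is to decide, with error at most $1/3$, whether the logical state is
\begin{equation}
\rho_0=4^{-k}I\qquad\text{or}\qquad\rho_a=4^{-k}\Big(I+\tfrac12\bigotimes_{i=1}^k\sigma_{a_i}\otimes\sigma_{a_i}\Big)\ \text{ for some unknown }a\in\{x,y,z\}^k .
\end{equation}

\subsubsection*{Shallow circuits}

An early readout can be modeled as dephasing followed by noiseless idling, so all operations are unital. Up to time $t_1$, the forward light cones of the registers are disjoint, and everything outside them stays maximally mixed. Each outcome therefore corresponds to a product effect on the logical qubits. Its likelihood ratio between $\rho_a$ and $\rho_0$ is
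\begin{equation}
1+\xi_a,\qquad \xi_a=\tfrac12\prod_ir_{i,a_i}r'_{i,a_i},
\end{equation}
where the Bloch vectors $r_i$ and $r_i'$ have length at most one.

We now use a standard averaging argument~\cite{CCHL}. The mean of $\xi_a^2$ over $a$ is at most $3^{-k}/4$. Also, $\xi_a$ has mean zero under $\rho_0$, and $-\ln(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le\frac12$. By the chain rule, the relative entropy of the $K$-shot record under $\rho_0$ with respect to that under $\rho_a$ has mean at most $K3^{-k}/4$ over $a$. This holds for adaptive strategies too. By Pinsker's inequality, a successful test needs relative entropy at least $2/9$ for every $a$. Hence $K\ge\frac89\,3^k$.

\subsubsection*{The deep circuit}

View the noise as replacing each qudit by a maximally mixed one with probability at most $\gamma$ per layer, and call such an event a fault. One layer of swaps moves a register by one site, so $t_1$ transport layers bring the two registers of each pair together. Divide these layers into $R=\lceil L^3\rceil$ intervals of length at most $t_1/R+1$. After each interval, pause, decode the five qudits unitarily into the logical qudit and a syndrome, and re-encode with four new ancillas. At the end, decode and perform a logical Bell measurement.

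The ancillas come from the reservoir. Condition on there being no fault on a register qudit outside the transport layers. The unused reservoir qudits are then independent, with common state $\beta|0\rangle\langle0|+(1-\beta)I/q$, where $\beta\ge e^{-\gamma t_1}\ge\gamma^c$. Apply to three of them the permutation of $\mathbb{Z}_q^3$
\begin{equation}
(x,y,z)\mapsto\big(x+(y-x)\delta_{y,z},\ y-x,\ z-x\big).
\end{equation}
Let $p=\beta+(1-\beta)/q$ be the probability of the symbol 0. The first output equals 0 with probability $p+p(1-p)\beta$, and its other values are equally likely. It thus has a state of the same form, with $\beta'=\beta+p\beta(1-\beta)$. The ratio $\beta/(1-\beta)$ grows by a factor of at least $1+p\ge1+1/q$.

After $r=\lceil\ln(R^2\gamma^{-c})/\ln(1+1/q)\rceil$ levels of recursion, $3^r$ reservoir qudits yield one ancilla that is wrong with probability at most $R^{-2}$. We therefore take $M=5+4R\,3^r$. For small $c$, and then small $\gamma$, we have $M\le\gamma^{-1/4}$.

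All the pauses together contain $O(M)$ operations per register, each on at most five qudits. Each operation takes $O(M)$ layers, including routing by swaps. The total depth is thus $t_1+O(M^2)\le2t_1$. A pair undergoes an ideal Bell measurement unless one of three events occurs:
\begin{itemize}
\item A register qudit has a fault outside the transport layers. This has probability $O(\gamma M^3)$.
\item Two code qudits of one register have faults in the same interval. This has probability $O\big(R(L/R+\gamma)^2\big)$.
\item An ancilla is wrong. This has probability $O(1/R)$.
\end{itemize}
These events do not depend on the logical state, and their total probability is below $0.01$ for small $\gamma$.

The Bell outcome of pair $i$ assigns a sign to $\sigma_{a_i}\otimes\sigma_{a_i}$. The mean operator of this sign is within $0.02$ of $\sigma_{a_i}\otimes\sigma_{a_i}$ in operator norm. Different pairs are processed on disjoint sites. So the product of the $k$ signs has a known mean under $\rho_0$, and its mean under $\rho_a$ is larger by at least $\frac12(0.98)^k$. By Hoeffding's inequality and a union bound over $a$, $O(k\,0.98^{-2k})=O(1.05^k)$ copies suffice. \qed

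\section{Variance comparison with local twirling}

We prove Theorem~\ref{thm:var}. By Eq.~\eqref{eq:mix}, the record of one shot is a post-processing of state-independent randomness and of pairs $(V,z)$ obtained on disjoint regions. On each region, $V$ is the scrambling layer and $z$ is the outcome of the measurement $(I+zA_V)/2$. Here $A_V=V^\dagger AV$ and $A=A_\Gamma/2$, so $\|A\|_\infty\le\frac12$. The regions and the operators $A$ do not depend on $V$.

\subsubsection*{One region}

Consider functions with values in the Hilbert space of the region, which has $N$ sites. Define
\begin{equation}
\|\phi\|_A^2=\E_V\sum_z\Big\langle\phi(V,z)\Big|\frac{I+zA_V}2\Big|\phi(V,z)\Big\rangle,\qquad
\|\chi\|_{\rm loc}^2=\int\langle\chi(\psi)|\,q^N\psi\,|\chi(\psi)\rangle\,d\psi .
\end{equation}
For $\phi=\phi_0(V)+z\phi_1(V)$, scalar or vector valued, put
\begin{equation}
(\mathcal L\phi)(\psi)=\E_V\phi_0+\chi(\psi),\qquad \chi(\psi)=\E_V\big[\widehat{A_V}(\psi)\,\phi_1(V)\big].
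\end{equation}
For scalar $\phi$, both $\phi$ and $\mathcal L\phi$ have the mean operator $\E_V[\phi_0I+\phi_1A_V]$.

\begin{lemma}\label{lem:var}
$\|\mathcal L\phi\|_{\rm loc}\le\|\phi\|_A$.
\end{lemma}
\begin{proof}
Let $\mu=\E_V[\phi_0+A_V\phi_1]$. Completing the square on both sides gives
\begin{align}
\|\phi\|_A^2&=\E_V\|\phi_0+A_V\phi_1\|^2+\E_V\langle\phi_1|I-A_V^2|\phi_1\rangle\ge\|\mu\|^2+\tfrac34\,\E_V\|\phi_1\|^2,\\
\|\mathcal L\phi\|_{\rm loc}^2&=\|\mu\|^2-\|\E_VA_V\phi_1\|^2+\|\chi\|_{\rm loc}^2 .
\end{align}
Since $\|A\|_2^2\le\frac14$, it suffices to show that $\|\chi\|_{\rm loc}^2\le\|A\|_2^2\,\E_V\|\phi_1\|^2$.

We first bound a single-site matrix. For nonidentity basis elements $P$ and $Q$, the third moment of $\psi$ gives
\begin{equation}
H_{PQ}:=\cR(\widehat P\widehat Q)=\frac{q+1}{q+2}\big(q\,\delta_{PQ}I+PQ+QP\big).
\end{equation}
View $H$ as a block matrix acting on tuples of vectors $(\xi_P)_P$. The block matrix $[PQ]$ equals $q^2-1$ on tuples of the form $(P\xi)_P$, and vanishes on their orthogonal complement. For $[QP]$ we use the identity $\sum_QQBQ=q\Tr(B)\,I$, where the sum includes $Q=I$. It shows that $[QP]$ equals $-1$ on the tuples $(P\xi)_P$. It also shows that the extension of $[QP]$ to the full basis squares to $q^2$, so that $\|[QP]\|\le q$. Both block matrices are Hermitian. Hence
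\begin{equation}
\|H\|\le\frac{q+1}{q+2}\max(q^2+q-2,\ 2q)=q^2-1 .
\end{equation}

Now write $\chi=\sum_S\chi_S$, where $\chi_S=\sum_P\widehat P\,\xi_P$ is a sum over the strings with support $S$, and $\xi_P=\E_V[\tau(PA_V)\phi_1]$. Taking tensor powers of $H$ gives
\begin{equation}
\|\chi_S\|_{\rm loc}^2\le(q^2-1)^{|S|}\sum_{\operatorname{supp}P=S}\|\xi_P\|^2 .
\end{equation}
By the 2-design property, the functions $V\mapsto\tau(PA_V)$ are mutually orthogonal, with squared norms $\|A_S\|_2^2/(q^2-1)^{|S|}$. Let $\beta_S$ be the norm of the projection of $\phi_1$ onto those with support $S$. The powers of $q^2-1$ cancel, leaving $\|\chi_S\|_{\rm loc}\le\|A_S\|_2\,\beta_S$. The triangle, Cauchy--Schwarz and Bessel inequalities then give
\begin{equation}
\|\chi\|_{\rm loc}\le\sum_S\|A_S\|_2\,\beta_S\le\|A\|_2\big(\E_V\|\phi_1\|^2\big)^{1/2}.\qedhere
\end{equation}
\end{proof}

\subsubsection*{Many regions and many shots}

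Take one shot, and fix the random choices in Eq.~\eqref{eq:mix}. Average $G$ over the post-processing and over the $V_x$ outside the regions. This preserves its mean and does not increase its second moment. Now set $\widetilde G=(\bigotimes_\Gamma\mathcal L_\Gamma)G$.

Preservation of the mean operator is a linear identity, so it extends to tensor products. Both norms in Lemma~\ref{lem:var} come from inner products that factorize over the regions, so $\bigotimes_\Gamma\mathcal L_\Gamma$ is again a contraction. Applying it to $\phi=G\,|\xi\rangle$ gives $\E\widetilde G^2\le\E G^2$ for every pure input $|\xi\rangle$ on the regions, and hence for every $\rho$. Finally, average $\widetilde G$ over the choices that were fixed. By Jensen's inequality, this does not increase the second moment.

For $K$ shots, replace the shots one at a time, from the last to the first. When shot $i$ is replaced, all later shots are already local twirls, and they are independent of the first $i$ records. Fix them and the records before shot $i$, and apply the one-shot construction. No step depends on $\rho$, changes the mean, or increases the second moment. This proves the first statement.

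\subsubsection*{Tightness}

Take $M=\lceil\gamma^{-1/4}\rceil$ qubits on a line. The Pauli strings $S_1=X^{\otimes M}$ and $S_i=Y_1Y_i\prod_{j\ne1,i}X_j$, for $2\le i\le M$, commute, are independent, and have full support. Single-qubit Clifford gates and $O(M)$ CNOT gates, routed in $O(M^2)$ layers, map them to $Z_1,\dots,Z_M$. Idle until time $t=\lfloor L/(10\gamma)\rfloor$ and read out.

Given $V$, the $i$th outcome $z_i$ has mean operator $\eta_iV^\dagger S_iV$, where $\eta_i\ge e^{-\gamma t-O(\gamma M^3)}\ge\gamma^{1/10}/2$. For $P=Z^{\otimes M}$, the estimator
\begin{equation}
G=\frac{3^M}{M}\sum_i\frac{\tau(PV^\dagger S_iV)}{\eta_i}\,z_i
\end{equation}
has mean operator $P$. For the maximally mixed input, the $z_i$ are independent uniform signs. Hence $\operatorname{Var}G\le4\cdot3^M/(M\gamma^{1/5})$, which is less than $3^M$ for small $\gamma$.

On the other hand, $\cR(\widetilde G)=P$ implies $1=\int\widetilde G\,\Tr(P\psi)\,d\psi\le3^{-M/2}\|\widetilde G\|_{L^2}$. So every such $\widetilde G$ has variance at least $3^M$ for that input. \qed

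\section{Dependence on the dimension}

We prove Theorem~\ref{thm:dim}.

\subsubsection*{Simulation in one dimension}

Take $T=2^r$ with $r=\lceil C_1/\gamma\rceil$. Choose $C_1$ so large that $T\ge C_0L/\gamma$ and $x:=q^4e^{-\gamma r/12}\le\frac14$. We verify Eq.~\eqref{eq:H} for local twirling alone. Align a dyadic partition of the line with the blocks.

For a string $P$ with support $S$, let $N_j$ be the number of dyadic intervals of length $2^j$ that meet $S$, and put $\nu(S)=\sum_{j=0}^rN_j\ge|S|$. By Lemma~\ref{lem:weight}, the evolved string has weight at least $N_j/3$ at the noise layers $u$ with $2^{j-1}<u\le2^j$. Hence
\begin{equation}
\|\cN_T(P)\|_2\le\exp\Big[-\frac\gamma6\sum_{j=0}^r2^jN_j\Big].
\end{equation}
The sequence $2^jN_j$ is nondecreasing, while $2^{-j}$ is decreasing. Chebyshev's sum inequality gives $\nu(S)\le\frac2{r+1}\sum_j2^jN_j$. Therefore $\|\cN_T(P)\|_2\le e^{-\gamma r\nu(S)/12}$.

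The shadow estimator of $\cN_T^*(X)$ is $g=\sum_P\tau\big(X\cN_T(P)\big)\widehat P$, summed over the strings in $\Gamma^+$. At most $q^{2|S|}$ strings have support $S$, and each satisfies $|\widehat P|\le q^{2|S|}$ by Eq.~\eqref{eq:sup}. Thus
\begin{equation}
\sup|g|\le\sum_{S\subseteq\Gamma^+}x^{\nu(S)} .
\end{equation}
This sum factorizes over the at most $6m$ dyadic intervals of length $T$ that cover $\Gamma^+$. Let $\zeta_j$ be the corresponding sum for one interval of length $2^j$, counting only scales up to $j$. Then $\zeta_0=1+x$ and $\zeta_{j+1}=1+x(\zeta_j^2-1)$, so $\zeta_j\le2$ for all $j$. Hence $\sup|g|\le2^{6m}\le e^{\kappa m}$. Appendix~\ref{app:dec} now gives the simulation for all depths $t\ge3T$, and $3T\le e^{C/\gamma}$.

\subsubsection*{Deep circuits that beat local twirling}

Given $t\ge2D$, choose $r$ with $D2^r\le t<2D\,2^r$. Take a cube of $k=2^{Dr}$ sites, and let $O$ be the Hermitian part of $Z^{\otimes k}$. Consider distinguishing $q^{-k}I$ from $q^{-k}(I+O/2)$. On one site, $\int|\Tr(Z\psi)|^2d\psi=1/(q+1)$. So one locally twirled copy has $\chi^2$ divergence at most $(q+1)^{-k}/4$, and local twirling needs $\Omega(3^k)$ copies.

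Alternatively, collect $Z^{\otimes k}$ onto one site using the merges of Appendix~\ref{app:sync}. At stage $j=0,\dots,r-1$, the string occupies $k2^{-Dj}$ sites at spacing $2^j$. Merge them in pairs along each axis in turn, which takes $D2^j$ layers. After the last stage, idle until time $t$. The weight summed over all noise layers is at most
\begin{equation}
w_{\rm tot}=k+Dk\sum_{j<r}2^{(1-D)j}+t\le
\begin{cases}(r+3)k,&D=1,\\ (4D+1)k,&D\ge2.\end{cases}
\end{equation}
Readout gives a statistic in $[-1,1]$ with mean operator $\eta O$, where $\eta\ge e^{-\gamma w_{\rm tot}}$. Since $\tau(O^2)\ge\frac12$, the test needs only $O(e^{2\gamma w_{\rm tot}})$ copies.

For $D\ge2$ and $2\gamma(4D+1)\le\ln2$, this is $O(2^k)$ at every depth. For $D=1$ it is $O(2^k)$ as long as $2\gamma(r+3)\le\ln2$, which allows $t=\lfloor e^{c/\gamma}\rfloor$. Simulation preserves the number of copies, so local twirling cannot simulate these circuits once $k$ is large. \qed

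\end{document}
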